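\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem*{theorem*}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\g}{\mathbf{g}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\title{A short proof by positive correlation\\of the almost sure limit of the norm\\of a product of Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fix $m\geq 1$ and let $\W=\W_1\cdots\W_m$, where the $\W_i$ are independent real $n\times n$ matrices with i.i.d.\ centred Gaussian entries of variance $1/n$. It is known that the largest squared singular value $s_1^2(\W)$ tends almost surely to $u_m\coloneqq (m+1)^{m+1}/m^m$ as $n\to\infty$. We give a short proof. The difficult half, the upper bound, is obtained from the moments of a chi-squared variable and the fact that polynomials with nonnegative coefficients in independent centred Gaussians are nonnegatively correlated. It needs no formula for trace moments, no enumeration and no free probability. The constant $u_m$ appears as the minimum of $(1+t)^{m+1}/t$ over $t>0$.
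\end{abstract}

\section{Introduction}

The limiting spectral distribution of a random matrix ensemble describes the bulk of the spectrum and is blind to a few stray eigenvalues. It therefore bounds the norm from below, but not from above. To show that the largest singular value sticks to the edge of the bulk, one has to rule out outliers by a separate, and usually much longer, argument.

For a product of $m$ independent square Gaussian matrices, the squared singular values follow in the limit the Fuss--Catalan law. Its support is $[0,u_m]$, with $u_m=(m+1)^{m+1}/m^m$, and its density was found by Penson and \.{Z}yczkowski \cite{PZ11}; see \cite{AGT10} for a limit theorem that covers real entries. For complex entries, the determinantal structure \cite{AIK13} leads to the Tracy--Widom law at the edge \cite{LWZ16}. Liu and Zou \cite{LZ26} recently settled the edge fluctuations for real entries by an analysis of ribbon graphs.

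Almost sure convergence of the norm goes back, for $m=1$, to Geman \cite{Gem80}, who applied Markov's inequality and the Borel--Cantelli lemma to traces of high powers. For general $m$ it is contained in the strong convergence theorems of Haagerup and Thorbj{\o}rnsen \cite{HT05} (complex entries) and Schultz \cite{Sch05} (real entries). Nait Saada and Naderi \cite{NN24} proposed an elementary proof along Geman's lines. They import from \cite{AIK13} an exact formula for the expected traces, rewrite this alternating sum in terms of Stirling numbers, and isolate its leading term by log-concavity.\footnote{The imported formula is the one for complex entries. For $m=1$ it gives $2$ as the second moment of the squared singular values, whereas real entries give $2+1/n$. The proof below treats real entries directly.}

Here we keep Geman's framework but never compute the expected traces. We compare them instead with a ratio of two moments of $\|\W\g\|$, where $\g$ is an independent Gaussian vector. The ingredients are classical: Ruben's recursion for the moments of a Gaussian quadratic form \cite{Rub62}, a Gaussian analogue of Griffiths' correlation inequality \cite{Gri67}, and the chi-squared description of a Gaussian product acting on one vector \cite{CN84}. Closest in spirit are Dartois and McKenna \cite{DM26}, who bound the norm of a tensor by a single high moment of its action on random vectors, and the tilting by spherical integrals used for large deviations of products \cite{MP22}. The step that we have not seen elsewhere is to decouple Ruben's recursion by positive correlation. It replaces a single moment by a ratio of moments, and this is what produces the sharp constant.

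\section{Theorem and Its Proof}

\begin{theorem*}
Fix $m\geq 1$. For each $n$, let $\W_1,\dots,\W_m\in\mathbb{R}^{n\times n}$ be independent matrices with i.i.d.\ centred Gaussian entries of variance $1/n$. Then
\[
s_1^2(\W_1\cdots\W_m)\xrightarrow{n\to\infty}u_m=\frac{(m+1)^{m+1}}{m^m}\qquad\text{almost surely}.
\]
\end{theorem*}

\begin{proof}
Write $\W=\W_1\cdots\W_m$, with singular values $s_1\geq\dots\geq s_n$. By the Borel--Cantelli lemma, it is enough to show that $\mathbb{P}(s_1^2\leq v)$ and $\mathbb{P}(s_1^2\geq z)$ are summable in $n$ whenever $0<v<u_m<z$. In particular, the joint law of the matrices for different $n$ plays no role.

As in \cite{NN24}, the lower bound comes from the bulk. Let $N$ be the number of $i$ with $s_i^2>v$. The expected empirical distribution of the $s_i^2$ converges weakly to the Fuss--Catalan law \cite[Theorem~1.1 and Remark~1.3]{AGT10}, whose support is $[0,u_m]$ \cite{PZ11}. Hence, for some $\delta>0$ and all large $n$,
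\begin{equation}\label{bulk}
\E N\geq\delta n.
\end{equation}
(A direct proof of \eqref{bulk} is given in the closing remark.) Changing one of the $mn$ independent rows of the factors perturbs $\W$ by a matrix of rank at most one, and so changes $N$ by at most one. As in \cite{GL09}, the bounded differences inequality\footnote{If a function $N$ of $r$ independent variables changes by at most $1$ when any one of them is changed, then $\mathbb{P}(N\leq \E N-t)\leq e^{-2t^2/r}$ for $t>0$; see \cite{McD89}.} then gives $\mathbb{P}(s_1^2\leq v)=\mathbb{P}(N=0)\leq e^{-2\delta^2n/m}$, which is summable.

We turn to the upper bound. Let $\g$ be a standard Gaussian vector in $\mathbb{R}^n$, independent of the matrices. Write $\E_{\g}$ for expectation over $\g$ alone, and set
\[
p_\ell\coloneqq\Tr(\W^\top\W)^\ell=\sum_{i=1}^n s_i^{2\ell},
\qquad
c_k\coloneqq\frac{\E_{\g}\|\W\g\|^{2k}}{2^k\,k!}.
\]
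Given $\W$, the variable $\|\W\g\|^2$ has the law of $\sum_i s_i^2g_i^2$. Thus, for small $x$,
\[
\sum_{k\geq0}c_kx^k=\E_{\g}\,e^{x\|\W\g\|^2/2}=\prod_{i=1}^n(1-xs_i^2)^{-1/2}
=\exp\Big(\sum_{\ell\geq1}\frac{p_\ell\,x^\ell}{2\ell}\Big).
\]
Differentiating in $x$ and comparing coefficients gives Ruben's recursion $2r\,c_r=\sum_{\ell=1}^r p_\ell\,c_{r-\ell}$. All its terms are nonnegative. Keeping just one of them, we get, for $k,\ell\geq1$,
\begin{equation}\label{oneterm}
p_\ell\,c_k\leq 2(k+\ell)\,c_{k+\ell}.
\end{equation}

Next, if $P$ and $Q$ are polynomials with nonnegative coefficients in independent centred Gaussian variables, then
\begin{equation}\label{corr}
\E P\;\E Q\leq\E(PQ).
\end{equation}
Indeed, by bilinearity and independence it suffices to check that $\E\xi^a\,\E\xi^b\leq\E\xi^{a+b}$ for one standard Gaussian $\xi$. If $a$ or $b$ is odd, the left side is zero and the right side is nonnegative. Otherwise the claim reads $(a-1)!!\,(b-1)!!\leq(a+b-1)!!$, which is clear. Both $p_\ell$ and $\|\W\g\|^{2k}$ are such polynomials in the entries of $\W_1,\dots,\W_m$ and $\g$. Taking expectations in \eqref{oneterm} therefore yields
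\begin{equation}\label{ratio}
\E p_\ell\leq\frac{2(k+\ell)\,\E c_{k+\ell}}{\E c_k}=2k\,\frac{b_{k+\ell}}{b_k},
\qquad\text{where } b_k\coloneqq 2k\,\E c_k.
\end{equation}

The right side is explicit. For a fixed vector $\mathbf{x}$, the variable $\|\W_i\mathbf{x}\|^2$ has the law of $\|\mathbf{x}\|^2\chi_n^2/n$, and $\E(\chi_n^2)^k=n(n+2)\cdots(n+2k-2)$. Integrating out $\W_1,\dots,\W_m$ and $\g$ in turn, we find
\[
\E\|\W\g\|^{2k}=n^{-mk}\big(n(n+2)\cdots(n+2k-2)\big)^{m+1}.
\]
Consequently, for $j\geq1$,
\[
\frac{b_{j+1}}{b_j}=\frac{(n+2j)^{m+1}}{2j\,n^m}=f\Big(\frac{2j}{n}\Big),
\qquad\text{where } f(t)\coloneqq\frac{(1+t)^{m+1}}{t},
\]
and \eqref{ratio} becomes
\begin{equation}\label{main}
\E\Tr(\W^\top\W)^\ell\leq 2k\prod_{j=k}^{k+\ell-1}f\Big(\frac{2j}{n}\Big)
\qquad\text{for all } n,k,\ell\geq1.
\end{equation}

We are free to choose $k$, and the minimum of $f$ on $(0,\infty)$ is $f(1/m)=u_m$. So take $k=\lceil n/(2m)\rceil\leq n$ and $\ell=\lceil\sqrt n\,\rceil$, and fix $y\in(u_m,z)$. The points $2j/n$ in \eqref{main} tend uniformly to $1/m$, so for large $n$ every factor of the product is at most $y$. Since $s_1^{2\ell}\leq p_\ell$, Markov's inequality gives
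\[
\mathbb{P}(s_1^2\geq z)\leq z^{-\ell}\,\E p_\ell\leq 2n\,(y/z)^{\sqrt n}.
\]
This is summable in $n$, and the theorem follows.
\end{proof}

\begin{remark*}
The only fact borrowed from random matrix theory was \eqref{bulk}, and it was not used for \eqref{corr} or \eqref{main}. A reader who prefers not to quote the bulk law can derive it from these two inequalities, by a one-sided form of the usual Schwinger--Dyson computation.

Put $\tr\coloneqq\frac1n\Tr$, $\mathbf{S}\coloneqq\W\W^\top$, $\V_j\coloneqq\W_1\cdots\W_j$ with $\V_0\coloneqq\mathbf{I}$, and
\[
a_j(r)\coloneqq\E\tr(\V_j^\top\mathbf{S}^r\V_j),\qquad\text{so that}\qquad a_0(0)=1,\quad a_m(r)=a_0(r+1).
\]
For $1\leq j\leq m$ we have $a_j(r)=\E\tr(\W_j\mathbf{M})$, where $\mathbf{M}$ is the word $\V_j^\top\mathbf{S}^r\V_{j-1}$. Apply Gaussian integration by parts to the leading $\W_j$. Each occurrence of $\W_j$ in the word, $\mathbf{M}=\mathbf{A}\W_j\mathbf{B}$, contributes $\frac1n\E\tr(\mathbf{A}^\top\mathbf{B})\geq0$. Each occurrence of $\W_j^\top$, say $\mathbf{M}=\mathbf{A}\W_j^\top\mathbf{B}$, contributes $\E(\tr\mathbf{A}\,\tr\mathbf{B})$. The latter occurrences are indexed by $i=0,\dots,r$, with $\tr\mathbf{A}=\tr\mathbf{S}^i$ and $\mathbf{B}=\V_{j-1}^\top\mathbf{S}^{r-i}\V_{j-1}$. By \eqref{corr}, therefore, $a_j(r)\geq\sum_{i=0}^r a_0(i)\,a_{j-1}(r-i)$. Iterating over $j$ gives
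\[
a_0(r+1)\geq\sum_{r_0+\dots+r_m=r}a_0(r_0)\cdots a_0(r_m).
\]
By induction $a_0(r)\geq C_r$, where the Fuss--Catalan numbers $C_r$ are defined by $C_0=1$ and the same recursion with equality.

If $w>0$ and $t\coloneqq\sum_{r\geq1}C_rw^{-r}$ is finite, the recursion says that $t=(1+t)^{m+1}/w$, so $w=f(t)\geq u_m$. The series thus diverges for $v<w<u_m$, and there is an $r$ with $C_r>v^r$. For this $r$, the Cauchy--Schwarz inequality gives
\[
C_r\leq a_0(r)\leq v^r+\sqrt{a_0(2r)\,\E N/n}.
\]
Finally, $a_0(2r)$ is bounded in $n$, by \eqref{main} with $k=n$ and $\ell=2r$. This proves \eqref{bulk}.
\end{remark*}

\end{document}
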